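# The Concurrency Exponent of FedBuff Is 4/7

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffered asynchronous aggregation (FedBuff) was introduced because it appears to use many concurrent clients more efficiently than synchronous federated learning. Existing guarantees do not show this: they grow at least linearly with the concurrency $M$, as the synchronous cost does. We prove that the advantage is real and polynomial. Under independent random delays, including half-normal, exponential and uniform delays, FedBuff with its standard staleness weight $(1+\tau)^{-1/2}$ reaches a fixed accuracy on smooth non-convex objectives at a cost that grows as $M^{4/7}$, apart from logarithms and a start-up term. We prove a matching lower bound for FedBuff, and show that no other power-law weight satisfies the same guarantee. With a staleness cutoff, FedBuff also matches the optimal method that discards all stale updates, up to a logarithm. It is polynomially faster than that method when secure aggregation requires large aggregates.

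## 1 Introduction

In cross-device federated learning (FL), a server can have thousands of clients training at once. Nguyen et al. (2022) proposed FedBuff to exploit this. Clients train asynchronously, and the server takes a step whenever $K$ updates have arrived in a secure buffer. Their experiments leave two challenges for theory.

**Challenge 1: Explaining scalability.** At concurrency 1000, FedBuff needed up to 3.3 times fewer client trips than its best synchronous competitor. Client trips do not count time spent waiting, so stragglers cannot explain this gap. Existing analyses do not explain it either. They reduce the step size in proportion to the staleness, which cancels the benefit of updating the server model more often.

**Challenge 2: Handling stale updates.** FedBuff multiplies an update of staleness $\tau$ by $(1+\tau)^{-1/2}$, a heuristic that its analysis does not cover. Methods with optimal guarantees typically discard stale updates instead. However, secure aggregation needs many contributions in each released sum, and fresh contributions are scarce.

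**Contributions.** Let $\epsilon$ be the target for the mean squared gradient norm, $\sigma^2$ the variance of an update, $L$ the smoothness, and $F^*$ the initial gap.

- We show that FedBuff tolerates step sizes polynomially larger than the classical limit. Exceeding the limit by a factor $\lambda$ multiplies the usual SGD bound by only $\lambda^{2/5}$ (Theorem 1). This gives a polynomial separation from synchronous FL with every update used.
- We prove that this bound is tight, up to logarithms, throughout its non-trivial range of step sizes. Among the weights $(1+\tau)^{-\alpha}$, only $\alpha=1/2$ attains the resulting complexity (Theorem 2 and Corollary 3).
- When aggregates must contain $K_0$ contributions, we improve polynomially on asynchronous mini-batching throughout the range $\sigma^2/\epsilon\ll K_0\ll M$ (Corollary 2).

**Table 1.** Client trips in units of $LF^*/\epsilon$, for $B\approx\sigma^2/\epsilon\le M$. Logarithms and start-up terms are omitted. Rows 2–4 have constant buffer size.

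| Method | Client trips | Source |
|---|---|---|
| Synchronous FL, cohort size $M$ | $\Omega(M)$ | Proposition 1 |
| FedBuff and asynchronous SGD, earlier bounds | $O(M)$ at best | Section 2 |
| FedBuff, weight $(1+\tau)^{-1/2}$ | $\Theta(M^{4/7}B^{3/7})$ | Corollaries 1 and 3 |
| FedBuff, equal weights | $\Omega(M^{4/5}B^{1/5})$ | Corollary 3 |
| Asynchronous mini-batching, aggregate size $K_0\ge B$ | $\Theta(M^{1/2}K_0^{1/2})$ | Section 2 |
| FedBuff with cutoff, mean aggregate size $K_0\ge B$ | $O(M^{1/2}(K_0B)^{1/4}+M^{2/5}K_0^{3/5})$ | Corollary 2 |

## 2 Background

**Synchronous FL.** A synchronous round at concurrency $M$ costs $M$ client trips, whether or not the server waits for all of them. Call a method *zero-respecting* if its models are supported on coordinates in which some earlier gradient was non-zero. FedAvg and FedAvgM, started at zero, are examples. The following is a standard consequence of Carmon et al. (2020).

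**Proposition 1.** *There is a noise-free, $L$-smooth instance with initial gap at most $F^*$ on which every zero-respecting synchronous method, with one gradient per trip, needs $M\lfloor LF^*/(1824\epsilon)\rfloor$ trips to find a point with $\|\nabla f\|^2\le\epsilon$.*

*Proof.* By Arjevani et al. (2023, Lemma 2), there is a 152-smooth $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le12d$ and two further properties. If $x$ is supported on the first $r$ coordinates, then $\nabla F(x)$ is supported on the first $r+1$. If $x_d=0$, then $\|\nabla F(x)\|>1$.

Take $d=\lfloor LF^*/(1824\epsilon)\rfloor$ and $f(w)=(152\epsilon/L)F\big(Lw/(152\sqrt\epsilon)\big)$. Each round reveals at most one coordinate. ∎

**Asynchronous FL.** The sharpest general bounds for asynchronous SGD give $O\big((LF^*/\epsilon)(M+\sigma^2/\epsilon)\big)$ trips (Cohen et al., 2021; Koloskova et al., 2022; Mishchenko et al., 2022). The bounds for FedBuff itself are no better (Nguyen et al., 2022; Toghani and Uribe, 2022). Attia et al. (2025) replace $M$ by the $q$-quantile of the delay divided by $q$. For our delay distributions this is $\Omega(M)$ for every $q$.

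**Discarding and secure aggregation.** Asynchronous mini-batching, or Rennala SGD, waits for $b$ gradients computed at the current model and discards all others (Tyurin and Richtárik, 2023). With $b\approx\sigma^2/\epsilon$ it is optimal in that paper's computation model. It takes $\Theta(LF^*/\epsilon)$ steps.

For the three delay distributions above, an expected $\Theta(n^2/M)$ of the first $n\le M$ uploads after a step are fresh. Each step therefore costs $\Theta(\sqrt{Mb})$ trips. If each released aggregate must have $K_0$ contributions, then $b\ge K_0$, which gives the fifth row of Table 1.

## 3 FedBuff with Random Delays

We minimize $f(w)=\mathbb E_i[F_i(w)]$ over $w\in\mathbb R^d$, where $i$ is a random client.

**Arrivals.** The simulations of Nguyen et al. use a constant arrival rate and randomly sampled delays. We formalize this as follows. Upload $j$ reaches the server at time $j=1,2,\dots$, and its client downloaded the model at time $j-D_j$. The delays $D_j>0$ are i.i.d. with mean $M$, so $M$ clients are training on average.

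Buffer $\mathcal S^t$ holds uploads $tK+1,\dots,tK+K$, and model $w^t$ is published at time $tK$. Thus upload $j=tK+i$ was computed from $w^{t-\tau_j}$, where
$$\tau_j=\lceil (D_j-i)/K\rceil .$$
Training starts at time zero. A client with a negative download time sends the zero update.

**Updates.** A client starts at the downloaded model $y_0$, takes $Q$ SGD steps of size $\eta_\ell$, and sends $\Delta_j=y_0-y_Q$. The server sets
$$w^{t+1}=w^t-\frac{\eta_g}{K}\sum_{j\in\mathcal S^t}s(\tau_j)\Delta_j,\qquad s(\tau)=(1+\tau)^{-\alpha}\,\mathbf 1\{\tau\le\tau_{\max}\}.$$
The standard staleness scaling has $\alpha=1/2$ and $\tau_{\max}=\infty$. Taking $T$ server steps costs $N=KT$ client trips.

## 4 Convergence Analysis

**Notation.** Write $F^*=f(w^0)-\inf f$. The staleness distribution, averaged over a buffer, and the mean weight are
$$\pi_n=\frac1K\sum_{i=1}^K\Pr\big[i+(n-1)K<D\le i+nK\big],\qquad \bar s=\sum_{n\ge0}\pi_ns(n).$$
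Define
$$H=\min\{M,K\tau_{\max}\},\qquad m=H/K,\qquad \eta=\eta_g\eta_\ell Q\bar s,\qquad \lambda=L\eta m .$$
Here $m$ is the typical staleness of a retained update and $\eta$ is the effective server step size. Without a cutoff, $H=M$. Classical analyses require $\lambda=O(1)$. We use the criterion of Nguyen et al.,
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2 .$$

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz, and $F^*<\infty$.

**Assumption 2 (Sampling).** Each trip draws its client and samples independently of the other trips and of all delays. Stochastic gradients are unbiased with variance at most $\sigma_\ell^2$, and $\mathbb E_i\|\nabla F_i(w)-\nabla f(w)\|^2\le\sigma_g^2$. We write $\sigma^2=\sigma_g^2+\sigma_\ell^2/Q$.

**Assumption 3 (Delays).** For some $\kappa\in(0,1]$ and $0\le\theta<\kappa M$, the delay has a density $p\le1/(\kappa M)$ that is non-increasing on $(\theta,\infty)$ and satisfies $p(\kappa M)\ge\kappa/M$.

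**Remark.** Half-normal, exponential and uniform delays with mean $M$ satisfy Assumption 3 with $\theta=0$ and $\kappa=1/2$. The parameter $\theta$ allows a minimum latency or a positive mode. We assume neither bounded gradients nor bounded staleness.

In this section, $c$ and $C$ are positive constants depending only on $\kappa$.

**Theorem 1.** *Let $\alpha=1/2$, and set*
$$\Lambda=\max\{1,\lambda^{2/5}\},\qquad \nu=\Lambda\lambda M\log M/H^2 .$$
*Suppose that Assumptions 1–3 hold, that $N\ge H$, and that*
$$\nu\le c,\qquad \lambda K\le cH,\qquad \Lambda^2(K+\theta)\le cH,\qquad (\Lambda\eta_\ell QL)^2\le\nu. \tag{1}$$
*Then*
$$\mathcal E_T\le C\Lambda\left(\frac{LF^*H}{\lambda N}+\frac{\lambda\sigma^2M\log M}{H^2}\right). \tag{2}$$

The last condition in (1) does not restrict $\lambda$, since $\eta_g$ is free. The theorem and its corollaries are proved in Appendices A and B.

**Corollary 1.** *Let $\alpha=1/2$, $B=(1+\sigma^2/\epsilon)\log M$ and $K+\theta\le cH$. With suitable constant learning rates, $\mathcal E_T\le\epsilon$ whenever*
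$$N\ge H+C\,\frac{LF^*}{\epsilon}\left(H^{1/7}(MB)^{3/7}+\frac{MB}{H}+H^{2/5}K^{3/5}+H^{1/4}\theta^{3/4}\right). \tag{3}$$
*In particular, with no cutoff and $\theta=0$, the number of trips needed is*
$$O\!\left(M+\frac{LF^*}{\epsilon}\Big(M^{4/7}B^{3/7}+B+M^{2/5}K^{3/5}\Big)\right). \tag{4}$$

**Corollary 2.** *Let $\alpha=1/2$, $\theta=0$ and $B\le K_0\le cM$. One can choose $K$ and $\tau_{\max}$ so that every buffer with $t\ge\tau_{\max}$ contains, in expectation, at least $K_0$ updates of non-zero weight, and the number of trips needed for $\mathcal E_T\le\epsilon$ is*
$$O\!\left(M+\frac{LF^*}{\epsilon}\Big(M^{1/2}(K_0B)^{1/4}+M^{2/5}K_0^{3/5}\Big)\right).$$

We draw four conclusions.

**Effect of concurrency.** For constant $K$ and $B\le M$, the main term of (4) is smaller than the synchronous lower bound by a factor of order $(M/B)^{3/7}$. The advantage begins when concurrency exceeds the useful batch size, and grows from there. This agrees with the trend reported by Nguyen et al.

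**Effect of buffer size.** The order of (4) does not depend on $K$ as long as $K\le M^{2/7}B^{5/7}$. Small buffers therefore need little tuning.

**Effect of discarding.** A cutoff retains a fraction of order $H/M$ of the updates, and improves the first term of (3) by only the seventh root of that fraction. Without a constraint on aggregate size, asynchronous mini-batching is faster than (4), but only by a factor $(M/B)^{1/14}$ up to logarithms.

**Effect of secure aggregation.** At $K_0=B$, Corollary 2 matches asynchronous mini-batching up to a logarithm. For larger $K_0$, it is faster by a factor of order $\min\{(K_0/B)^{1/4},(M/K_0)^{1/10}\}$.

## 5 Lower Bounds

In this section $\theta=0$, $Q=1$ and there is no cutoff. Constants may depend on $\kappa$ and $K$. For $0\le\alpha\le1/2$, set
$$\Lambda_\alpha=\max\left\{1,\ \min\left\{\lambda^{\frac{2(1-\alpha)}{3-\alpha}},\ \frac{M}{\lambda\log^5M}\right\}\right\},\qquad R_\alpha=1 .$$
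For $\alpha>1/2$, set $\Lambda_\alpha=1$ and $R_\alpha=M^{\min\{2\alpha-1,1\}}/\log^2M$.

**Theorem 2.** *Fix any delay distribution satisfying Assumption 3, any $\alpha\ge0$ and any constant learning rates. Let $M\ge C$ and $N\ge CM$. There is an instance satisfying Assumptions 1 and 2, with initial gap at most $F^*$, on which*
$$\mathcal E_T\ge c\,\Lambda_\alpha\left(\frac{LF^*M}{\lambda N}+\frac{\lambda\sigma^2R_\alpha}{M}\right)\quad\text{if }\lambda N\ge M,$$
*and $\mathcal E_T\ge cLF^*$ otherwise.*

For $\alpha=1/2$ and $\lambda N\ge M$, this matches (2) up to a power of $\log M$ whenever (1) holds.

**Corollary 3.** *In the setting of Theorem 2, let $\epsilon\le cLF^*$ and $b=\sigma^2/\epsilon\ge C\log^5M$. Suppose that some constant learning rates guarantee $\mathcal E_T\le\epsilon$ on all instances. Then*
$$N\ge c\,\frac{LF^*}{\epsilon}\cdot\begin{cases}b+M\,(b/M)^{\frac{1+\alpha}{5-3\alpha}},&0\le\alpha\le1/2,\\[2pt] bR_\alpha,&\alpha>1/2.\end{cases}$$

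The proofs are in Appendix C.

**Choice of staleness exponent.** At $\alpha=1/2$, Corollary 3 gives $M^{4/7}b^{3/7}+b$, matching (4). Every smaller $\alpha$ has a larger exponent of $M$. Every larger $\alpha$ loses a power of $M$ in the variance term. Hence $1/2$ is the only exponent for which (4) holds.

**Source of the factor $\lambda^{2/5}$.** Stale updates act as momentum. The hard instance uses this momentum to carry the model quickly across a sequence of narrow bumps. The gradient is large on each bump, but the model leaves before most updates computed there arrive.

## 6 Related Work

**Asynchronous stochastic optimization.** Polynomial staleness weights were proposed by Xie et al. (2019). Mitliagkas et al. (2016) observed that random staleness acts as momentum in the expected dynamics, and that view motivates both of our proofs. Maranjyan et al. (2025) showed that a delay threshold makes asynchronous SGD optimal. The case $K_0=B$ of Corollary 2 is the analogue of their result in our model.

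For fixed worker speeds, a recent preprint (arXiv:2612.47628) obtains optimal time complexity without discarding. Begunov and Tyurin (2026) show that synchronous SGD is nearly optimal in many regimes, including exponential computation times with sufficiently small $\epsilon$. This is consistent with our separation, which needs $\sigma^2/\epsilon\ll M$. Alahyane et al. (2026) study concurrency through queueing networks.

**Proof techniques.** Energy estimates from positive-definite memory kernels are classical for Volterra equations (MacCamy and Wong, 1972; Nohel and Shea, 1976). We apply this method to the staleness kernel and add an interpolation step to control rapidly varying gradients. Drori and Shamir (2020) prove algorithm-specific lower bounds for SGD. Our hard instance is a high-dimensional relative of the tilted washboard potential from physics.

## 7 Conclusions

Under independent random delays, FedBuff uses high concurrency polynomially more efficiently than synchronous FL. Its concurrency exponent is $4/7$, and its heuristic weight is the only power law that attains the bound (4).

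The analysis assumes evenly spaced uploads and delays independent of client data. It does not cover server momentum or noise added for differential privacy. The lower bounds concern the ergodic criterion $\mathcal E_T$ with constant learning rates. We do not know whether the dependence on $K$ and $\theta$ in (3) is tight.

# Appendix

Throughout, define the normalized weights, the staleness kernel, and the second moment of the weights by
$$a_n=s(n)/\bar s,\qquad k_n=\pi_na_n,\qquad R=\sum_n\pi_na_n^2 .$$
Thus $\sum_nk_n=1$. Sequences vanish at negative indices, $*$ denotes convolution, and $\hat v(\omega)=\sum_nv_ne^{in\omega}$. For a random sequence $v$, write $\|v\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|v_t\|^2$. The history $\mathcal F_t$ of buffers $0,\dots,t-1$ determines $w^0,\dots,w^t$.

## A The Staleness Kernel

The main fact is that the weight $(1+\tau)^{-1/2}$ makes every non-increasing delay density nearly positive definite.

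**Lemma 1.** *Let $\alpha=1/2$ and $K+\theta\le cH$. Then $R\le C(M/H)\log M$. Moreover, there is a real sequence $(h_n)_{n\ge0}$ such that, for $|\omega|\le\pi$,*
$$\|k-h\|_1^2\le C\,\frac{K+\theta}{H},\qquad \operatorname{Re}\hat h(\omega)\ge\frac{1}{C\sqrt{1+m|\omega|}},\qquad |\hat h(\omega)|^2\le C\operatorname{Re}\hat h(\omega).$$

*Proof.* **A Fresnel integral.** Let $\Phi(z)=\int_0^zx^{-1/2}e^{ix}\,dx$. We claim that
$$C^{-1}\min\{1,z\}^{1/2}\le\operatorname{Re}\Phi(z)\le|\Phi(z)|\le C\min\{1,z\}^{1/2}. \tag{5}$$
This is immediate for $z\le\pi/2$. For larger $z$, integration by parts gives the upper bound.

The local minima of $\operatorname{Re}\Phi$ on $(0,\infty)$ are at $3\pi/2+2\pi j$. Their values increase with $j$ because $x^{-1/2}$ decreases. Using $\cos x\ge1-2x/\pi$ on $[0,\pi/2]$, the first of them is at least
$$\tfrac43\sqrt{\pi/2}-2\sqrt{2/\pi}>0 .$$
This proves (5).

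**Partial sums.** For $0<\omega\le\pi$,
$$S_r(\omega):=\sum_{n=0}^r\frac{e^{in\omega}}{\sqrt{1+n}}=\frac{i\omega}{e^{i\omega}-1}\int_0^{r+1}\lceil x\rceil^{-1/2}e^{i\omega x}\,dx .$$
The prefactor is $1+O(\omega)$, and $\int_0^\infty(x^{-1/2}-\lceil x\rceil^{-1/2})\,dx\le2$. Hence $S_r(\omega)$ is within an absolute constant $A$ of $\omega^{-1/2}\Phi((r+1)\omega)$.

Put $\mu_r=\min\{r+1,1/|\omega|\}\ge1/\pi$. Then (5) gives
$$C^{-1}\sqrt{\mu_r}\le\operatorname{Re}(S_r+A)\le|S_r+A|\le C\sqrt{\mu_r}. \tag{6}$$
By symmetry and continuity, this holds for all $|\omega|\le\pi$.

**The kernel.** Let $\delta=K/M$, $n_0=1+\lceil\theta/K\rceil$ and $n_1=\lfloor\kappa m\rfloor-1$. For small $c$ we have $n_1\ge2n_0$. By Assumption 3:

- $\pi_n\le\delta/\kappa$ for all $n$;
- $\pi_n$ is non-increasing for $n\ge n_0$;
- $\pi_n\ge\kappa\delta$ for $n_0\le n\le n_1$.

Terms with $n>m$ have non-zero weight only if $m=1/\delta$, and their weights are at most $m^{-1/2}$. It follows that
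$$C^{-1}\delta\sqrt m\le\bar s\le C\delta\sqrt m,\qquad \sum_n\pi_ns(n)^2\le C\delta\log M .$$
This gives the bound on $R$.

Let $\tilde\pi_n=\pi_{\max\{n,n_0\}}\mathbf 1\{n\le\tau_{\max}\}$, which is non-increasing and tends to zero. Define
$$h_n=\big(\tilde\pi_n(1+n)^{-1/2}+A\tilde\pi_0\mathbf 1\{n=0\}\big)/\bar s .$$
Then $\|k-h\|_1\le C\delta\sqrt{n_0}/\bar s\le C\sqrt{n_0/m}$, which is the first claim about $h$.

Summation by parts gives
$$\hat h=\frac1{\bar s}\sum_{r\ge0}(\tilde\pi_r-\tilde\pi_{r+1})(S_r+A).$$
The coefficients are non-negative. Keeping the terms with $r\ge n_1$ and applying (6) gives $\operatorname{Re}\hat h\ge\kappa\delta\sqrt{\mu_{n_1}}/(C\bar s)$, which is the second claim. Finally, (6) gives $|\hat h|\le C\operatorname{Re}\hat h$, and $|\hat h|\le\|h\|_1\le C$. ∎

## B Proof of the Convergence Rate

We first bound the effect of local steps. Let $\beta=\eta_\ell QL$. Let $G(w)=\Delta/(\eta_\ell Q)$ be the normalized update of a random client that starts at $w$.

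**Lemma 2.** *If $\beta\le1/3$ and $V=\|\nabla f(w)\|^2+\sigma^2$, then $\|\mathbb EG(w)-\nabla f(w)\|^2\le5\beta^2V$ and $\mathbb E\|G(w)\|^2\le4V$.*

*Proof.* Split each local stochastic gradient into $\nabla F_i(w)$, a martingale difference, and the drift $\nabla F_i(y_q)-\nabla F_i(w)$. With $Z=L^2\max_{q\le Q}\mathbb E\|y_q-w\|^2$, this gives $Z\le3\beta^2(V+Z)$. Hence $Z\le5\beta^2V$.

Averaged over the $Q$ steps, the first two parts together have mean $\nabla f(w)$ and second moment at most $V$. The averaged drift has second moment at most $Z$. Both claims follow. ∎

### B.1 Proof of Theorem 1

The constants $C$ below do not depend on the small constant $c$ in (1). Let $g_t=\nabla f(w^t)$ for $0\le t<T$, and $g_t=0$ otherwise. Set $X=\|g\|_T^2$ and $Y=X+\sigma^2T$. These are finite by Lemma 2 and induction.

**Step 1: Decomposition.** Write $w^{t+1}=w^t-\eta U_t$. Given $\mathcal F_t$, the vector $U_t$ is an average of $K$ independent terms $a_{\tau_j}G_j(w^{t-\tau_j})$, where terms with a negative version are zero. Therefore
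$$U_t=(h*g)_t+e_t+\xi_t ,$$
where $\xi_t$ is a martingale difference and $e_t$ is $\mathcal F_t$-measurable. The sequence $e$ is $(k-h)*g$ plus the convolution of $k$ with the local-step biases.

Lemmas 1 and 2, Young's convolution inequality and (1) give
$$\Lambda^2\|e\|_T^2\le C(cX+\nu Y),\qquad \frac{\Lambda\lambda}{m}\|\xi\|_T^2\le\frac{\Lambda\lambda}{m}\cdot\frac{4R}{K}\,Y\le C\nu Y. \tag{7}$$

**Step 2: Descent over the whole run.** Define
$$\mathcal D=\sum_t\mathbb E\langle g_t,(h*g)_t\rangle=\frac1{2\pi}\,\mathbb E\int_{-\pi}^\pi\operatorname{Re}\hat h(\omega)\,\|\hat g(\omega)\|^2\,d\omega .$$
Parseval's identity holds along each sample path, so no independence is needed here. By Lemma 1, $\|h*g\|_T^2\le C\mathcal D$.

Summing the smoothness inequality over $t<T$ gives
$$-F^*\le-\eta\mathcal D+\eta\sqrt X\,\|e\|_T+CL\eta^2\big(\mathcal D+\|e\|_T^2+\|\xi\|_T^2\big).$$
Since $L\eta=\lambda/m\le c$, we obtain
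$$\mathcal D\le C\left(\frac{F^*}\eta+\sqrt X\,\|e\|_T+\|e\|_T^2+\frac\lambda m\|\xi\|_T^2\right). \tag{8}$$

**Step 3: From $\mathcal D$ to individual gradients.** Let $u=\lfloor m/\Lambda^2\rfloor$, so that $1\le u\le T$. Let $I_t=[t-u,t+u]\cap\{0,\dots,T-1\}$. This window has at least $u$ elements. Comparing $g_t$ with its average over $I_t$ gives
$$\|g_t\|^2\le\frac2{u^2}\Big\|\sum_{|j|\le u}g_{t+j}\Big\|^2+\frac{2L^2}{|I_t|}\sum_{t'\in I_t}\|w^t-w^{t'}\|^2. \tag{9}$$

The first term is a convolution. Its squared Fourier multiplier is at most
$$C(1+u|\omega|)^{-2}\le C\sqrt{m/u}\,(1+m|\omega|)^{-1/2}\le C\Lambda\operatorname{Re}\hat h(\omega).$$
Its expected sum over $t$ is therefore at most $C\Lambda\mathcal D$.

For the second term, Cauchy–Schwarz and the orthogonality of martingale differences give
$$\mathbb E\|w^t-w^{t'}\|^2\le2\eta^2\sum_{i\in I_t}\Big(u\,\mathbb E\|(h*g)_i+e_i\|^2+\mathbb E\|\xi_i\|^2\Big).$$
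Each index lies in at most $3u$ windows. Summing (9) thus yields
$$X\le C\Lambda\mathcal D+C\Big(\frac{\lambda u}m\Big)^2\big(\mathcal D+\|e\|_T^2\big)+C\,\frac{\lambda u}m\cdot\frac\lambda m\|\xi\|_T^2 .$$
Because $\lambda\le\Lambda^{5/2}$, we have $\lambda u/m\le\Lambda^{1/2}$. Hence
$$X\le C\Lambda\left(\mathcal D+\|e\|_T^2+\frac\lambda m\|\xi\|_T^2\right). \tag{10}$$

**Step 4: Conclusion.** Insert (8) into (10), and bound $C\Lambda\sqrt X\|e\|_T$ by $X/2+C'\Lambda^2\|e\|_T^2$. With (7), this gives
$$X\le C\Lambda F^*/\eta+CcX+C\nu(X+\sigma^2T).$$
For small $c$, the multiples of $X$ on the right are absorbed into the left side. Dividing by $T$ and using $\eta T=\lambda N/(LH)$ gives (2). ∎

### B.2 Proof of Corollary 1

Put $\rho=H^2/(MB)$. For a sufficiently small constant $c'$, choose
$$\lambda=c'\min\left\{\rho,\ \rho^{5/7},\ \frac HK,\ \Big(\frac H{K+\theta}\Big)^{5/4}\right\}.$$
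Take $\eta_\ell$ small enough for the last condition in (1), and choose $\eta_g$ to produce this $\lambda$.

Then (1) holds and $\nu\le c'/(1+\sigma^2/\epsilon)$, so the second term of (2) is at most $\epsilon/2$. Considering $\rho<1$ and $\rho\ge1$ separately gives
$$\frac\Lambda\lambda=\max\{\lambda^{-1},\lambda^{-3/5}\}\le C\left(\rho^{-1}+\rho^{-3/7}+(K/H)^{3/5}+(\theta/H)^{3/4}\right).$$
Under (3), the first term of (2) is therefore also at most $\epsilon/2$. ∎

### B.3 Proof of Corollary 2

For a large constant $A$, set
$$H_0=\min\{M,\ AM^{1/2}K_0^{7/4}B^{-5/4}\},\qquad K=\Big\lceil\frac{K_0M}{\kappa^2H_0}\Big\rceil,\qquad\tau_{\max}=\lceil H_0/K\rceil .$$
We have $H_0^2\ge\min\{1/c,A^2\}MK_0$. Thus $K/H_0$ is as small as Corollary 1 requires, and $H_0\le H\le2H_0$.

An upload with $D\le\kappa H_0$ is retained, and this event has probability at least $\kappa^2H_0/M$. This gives the claimed aggregate size.

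In (3), the first two terms in parentheses are $O(M^{1/2}(K_0B)^{1/4})$. The third is
$$O\big(H_0^{-1/5}(K_0M)^{3/5}\big)=O\big(M^{1/2}(K_0B)^{1/4}+M^{2/5}K_0^{3/5}\big).\qquad∎$$

## C Proof of the Lower Bounds

By rescaling, assume $L=1$, so that $\eta=\lambda/m$ with $m=M/K$. All clients have the same objective. Put $\ell=\log m$ and $t_1=\lceil m\rceil$. For a sequence $v$, define
$$(\mathcal Av)_t=\frac1K\sum_{j\in\mathcal S^t}a_{\tau_j}v_{t-\tau_j}.$$
If each $v_t$ is $\mathcal F_t$-measurable, then $\mathcal Av-k*v$ is a martingale difference sequence, and
$$\|\mathcal Av-k*v\|_T^2\le R\|v\|_T^2. \tag{11}$$

Assumption 3 gives $\pi_n\le C/m$ and $\Pr[D\le M]\ge\kappa^2$. For $\alpha\le1/2$ it follows that $\bar s=\Theta(m^{-\alpha})$ and $a_{t_1}\ge1/C$. Direct summation then gives, for $1\le u\le m$,
$$\sum_{n\le u}k_n\le C\Big(\frac um\Big)^{1-\alpha},\quad \sum_{n\le u}\pi_na_n^2\le C\ell\Big(\frac um\Big)^{1-2\alpha},\quad R\le C\ell,\quad \|k\|_2^2\le\frac{C\ell}m. \tag{12}$$

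### C.1 A ramp with bumps

**Lemma 3.** *Let $\alpha\le1/2$. Let $u$ be a positive integer such that $G=\eta u$ satisfies*
$$G\ge1,\qquad G^2\le c\,(m/u)^{1-\alpha},\qquad G^3\le c\,u/\ell^5. \tag{13}$$
*There are a $C$-smooth function $W$ with $\sup|W|\le Cm\eta/G^2$ and a time $T_1\le Cm$ with the following property. With probability at least $1/2$, noise-free FedBuff started at zero has $\|\nabla W(w^t)\|\ge1/2$ for at least $m$ indices $t<T_1$.*

*Proof.* The constant $c$ is chosen last. Note that (13) implies $\ell^5/c\le u\le cm$ and $Gu\le m$.

**Construction.** For large integer constants $A$ and $A'$, chosen in that order, set
$$\gamma=A/G,\qquad T_1=22At_1,\qquad j_0=\lceil20At_1/u\rceil+1,\qquad J=\lceil A'm/u\rceil .$$
Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Let $\chi$ be smooth and compactly supported, with $\chi(x)=x$ on $[-1,1]$. Define
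$$W(x,y)=-\gamma J\chi(x/J)+\sum_{j=j_0}^J\psi(x-j)\sin y_j .$$
Call bump $j$ *active* if $|x-j|<1$. At most two bumps are active at any point. Hence $W$ is $C$-smooth and $|W|\le C\gamma J+2\le Cm/(Gu)=Cm\eta/G^2$.

We analyze the run with the first term of $W$ replaced by $-\gamma x$. Step 4 shows that $|x_t|\le J$ on the good event, so the two runs agree there. With $\mathbf 1$ denoting the indicator of $t\ge0$,
$$x_{t+1}-x_t=P_t-\eta(\mathcal Ar)_t,\qquad P_t=\frac Au(\mathcal A\mathbf 1)_t,\qquad r_t=\sum_j\psi'(x_t-j)\sin y_{j,t}.$$
Here $P_t$ is the forward push of the ramp and $r_t$ is the drag from the bumps.

**Step 1: The forward push.** Let $E_1$ be the event that
$$\sum_{i=t-n}^{t-1}P_i\ge 3n/u\qquad\text{for all }2t_1\le t\le T_1\text{ and }u\le n\le t.$$
Each such interval contains at least $n/2$ indices $i\ge t_1$. For these, $(\mathcal A\mathbf 1)_i\ge a_{t_1}/K$ whenever the last upload of buffer $i$ has $D\le M$. These events are independent, and each has probability at least $\kappa^2$. For large $A$, a Chernoff bound and a union bound give $\Pr[E_1^c]\le T_1^2e^{-u/C}\le0.1$.

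Let $E_2$ be the event that $\sum_{i<2t_1}P_i\le j_0-1$. Since $\mathbb EP_i\le A/u$, Markov's inequality gives $\Pr[E_2^c]\le0.1$.

**Step 2: A majorant for the drag.** Let $C_1=2\sup|\psi'|$. For $t\ge0$, define recursively
$$\phi_t=\frac1K\sum_{j\in\mathcal S^t}a_{\tau_j}\mathbf 1\{\tau_j\le u\},\qquad d_t=\eta\sum_{i=t-u}^{t-1}\phi_i,$$
$$b_t=\mathbf 1\Big\{\sum_{i=t-n}^{t-1}Z_i>\frac nu\ \text{ for some }n\ge u\Big\},\qquad Z_t=C_1\eta\,(\mathcal A(d+b))_t .$$
These depend only on the delays, and $d_t$ and $b_t$ are $\mathcal F_t$-measurable. By (12) and (13),
$$\mathbb Ed_t\le CG(u/m)^{1-\alpha}\le Cc/G,\qquad \mathbb Ed_t^2\le G^{-2}+C\ell G^2/u. \tag{14}$$

We show by induction that $|r_t|\le C_1(d_t+b_t)$ for $t\le T_1$ on $E_1\cap E_2$. For $t<2t_1$, no bump is active, by $E_2$. If $b_t=1$, the bound is trivial.

Otherwise $t\ge2t_1$ and $b_t=0$. The induction hypothesis gives $|\eta(\mathcal Ar)_i|\le Z_i$ for $i<t$, so
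$$x_t-x_{t-n}\ge 2n/u\ge2\qquad\text{for all }u\le n\le t. \tag{15}$$
A bump that is active at time $t$ was therefore inactive at all times up to $t-u$. Its coordinate has been changed only by updates that arrived in the last $u$ buffers with staleness at most $u$. Hence
$$|y_{j,t}|\le d_t\qquad\text{for every active }j. \tag{16}$$
This gives $|r_t|\le C_1d_t$ and completes the induction.

**Step 3: Few times have $b_t=1$.** Let $N_0=\lfloor c_1m/(\ell^2G^2)\rfloor$ for a small constant $c_1\le1$. By (13), $N_0\ge1$ once $c$ is small enough.

Set $b'_t=b_t\mathbf 1\{\sum_{i<t}b_i<N_0\}$, and define $Z'$ as $Z$ with $b'$ in place of $b$. Then $\sum_tb'_t\le N_0$. Write $\mathcal N=\mathbb E\sum_{t<T_1}b'_t$.

Suppose that $b'_t=1$. Then $Z'=Z$ before time $t$. Since $Z'\ge0$, there is a length $n=2^ju\le2T_1$ with $\sum_{i=t-n}^{t-1}Z'_i>n/(2u)$. Decompose
$$\frac{Z'}{C_1\eta}=k*\mathbb Ed+k*(d-\mathbb Ed)+k*b'+\mu,$$
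where $\mu$ is the martingale difference sequence in (11). By (14), the first term contributes at most $n/(8u)$ to the sum of $Z'$. So one of the other three terms has a sum over $[t-n,t)$ that exceeds $n/(8C_1G)$.

Apply Markov's inequality to the squares of these sums, and add over $t$ and over the $O(\ell)$ values of $n$. For any sequence $v$, the expected squared window sums total at most $n^2\|v\|_{T_1}^2$. For $\mu$ they total at most $n\|\mu\|_{T_1}^2$. Therefore
$$\mathcal N\le CG^2\left(\ell\,\|k*(d-\mathbb Ed)\|_{T_1}^2+\ell\,\|k*b'\|_{T_1}^2+\frac1u\|\mu\|_{T_1}^2\right).$$

We bound the three norms using, respectively, the independence of the $\phi_i$, Young's inequality, and (11) with (14):
$$\begin{aligned}
\|k*(d-\mathbb Ed)\|_{T_1}^2&\le T_1G^2\|k\|_2^2\operatorname{Var}\phi_0\le C\ell^2G^2(u/m)^{1-2\alpha},\\
\|k*b'\|_{T_1}^2&\le\|k\|_2^2N_0\,\mathcal N\le C\ell N_0\,\mathcal N/m,\\
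\|\mu\|_{T_1}^2&\le C\ell\big(m/G^2+m\ell G^2/u+\mathcal N\big).
\end{aligned}$$
The total coefficient of $\mathcal N$ on the right is at most $C(c_1+\ell G^2/u)\le1/2$. Absorbing it and dividing by $N_0$ gives
$$\frac{\mathcal N}{N_0}\le\frac C{c_1}\left(\frac{\ell^5G^6}m\Big(\frac um\Big)^{1-2\alpha}+\frac{\ell^3G^2}u+\frac{\ell^4G^6}{u^2}\right).$$

The last two terms in parentheses are at most $c$ by (13). For the first, (13) gives $\ell^5G^6\le cu\,(m/u)^{3(1-\alpha)/2}$, so that term is at most $c\,(u/m)^{(1-\alpha)/2}\le c$.

Thus $\mathcal N\le N_0/10$ for small $c$. The event $E_3=\{\sum_{t<T_1}b_t<N_0\}$ has probability at least $0.9$, and on it $Z'_t=Z_t$ for $t<T_1$.

**Step 4: Conclusion.** We have
$$\mathbb E\sum_{t<T_1}(P_t+Z'_t)\le AT_1/u+C\eta\,(T_1/G+N_0)\le Cm/u .$$
For large $A'$, the event $E_4$ that this sum is at most $J$ has probability at least $0.9$. By (14) and Markov's inequality, the event $E_5$ that at most $T_1/8$ indices $t<T_1$ have $d_t>1$ also has probability at least $0.9$.

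With probability at least $1/2$, all five events hold. Then $|x_t|\le J$ throughout, so the run agrees with the run on $W$. Moreover, at least $T_1/2-N_0-T_1/8\ge m$ indices $t\in[T_1/2,T_1)$ have $b_t=0$ and $d_t\le1$.

At each such index, (15) with $n=t$ gives $x_t\ge T_1/u\ge j_0$. Let $j$ be an integer nearest to $x_t$. By (16), $|\partial W/\partial y_j|=|\cos y_{j,t}|\ge\cos1>1/2$. ∎

**Lemma 4.** *Let $\alpha\ge0$ and $T\ge Cm$. Put $S=\Lambda_\alpha/\eta$ if $\eta T\ge1$, and $S=T$ otherwise. There is a $\frac12$-smooth $W:\mathbb R^d\to[0,1]$ such that, with probability at least $1/2$, the noise-free run from zero satisfies*
$$\sum_{t<T/2}\|\nabla W(w^t)\|^2\ge cS .$$

*Proof.* Replacing $W(w)$ by $r^2W(w/r)$ preserves smoothness and rescales the trajectory. It multiplies both the range of $W$ and the squared gradients by $r^2$. Dividing $W$ by a constant is equivalent to dividing the step size by that constant. It therefore suffices to find, for the step size $\eta_0=\eta/(2C_0)$, a $C_0$-smooth function whose sum of squared gradients is at least $cS\sup|W|$.

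Suppose first that $\eta T\ge1$ and that $\Lambda_\alpha$ exceeds a large constant. Then $\alpha\le1/2$ and $\eta\le1$. With $u=G/\eta_0$, the upper constraints in (13) become
$$G^{3-\alpha}\le c\,(\eta_0m)^{1-\alpha},\qquad G^2\le c/(\eta_0\ell^5).$$
We can therefore choose an integer $u$ that satisfies (13) with $G^2\ge\Lambda_\alpha/C$. Lemma 3 gives the required function.

In all other cases, $S\le C\min\{T,1/\eta\}$. Take the plain ramp $W(x)=-2\chi(\gamma x/2)$ with $\gamma^2=\min\{1,1/(\eta_0T)\}$. Its slope is $-\gamma$ on $[0,2/\gamma]$. On the linear function $-\gamma x$, the iterates are non-decreasing and $\mathbb Ex_T\le\gamma\eta_0T\le1/\gamma$. With probability at least $1/2$ they stay in $[0,2/\gamma]$, and then the sum is at least $\gamma^2T/2$. ∎

### C.2 Proof of Theorem 2

Let $W$ be the function in Lemma 4, and recall that $\eta T=\lambda N/M$.

**The gap term.** The noise-free instance $f(w)=F^*W(w/\sqrt{F^*})$ has $\mathcal E_T\ge cF^*S/T$. This gives the first term, and also the claim for $\lambda N<M$.

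**The noise term.** Assume $\eta T\ge1$ and $\sigma>0$. We let a rare noise sample move the model onto a copy of $W$.

Put $\tau_*=t_1$ if $\alpha\le1/2$, and $\tau_*=0$ otherwise. Let $\pi_*$ be the probability that the last upload of a buffer has staleness at most $\tau_*$, and let $a_*=a_{\tau_*}$. For $\alpha\le1/2$, both are bounded below by constants. For $\alpha>1/2$, we have $\pi_*\ge\kappa/m$ and $1/a_*=\bar s\le C\ell\,m^{-\min\{\alpha,1\}}$. In both cases,
$$\pi_*a_*^2\ge cR_\alpha .$$

Set
$$\rho=2\eta\sigma\sqrt{RT},\qquad q=\frac{a_*^2}{64K^2RT}.$$
Since $R\ge\pi_*a_*^2/K$ and $T\ge Cm$, we have $q\le1$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$, and one outside $(-2,2)$. With $r=c\rho$, define
$$f(z,v)=r^2\,\zeta(z/\rho)\,W(v/r).$$
A $\frac12$-smooth function with values in $[0,1]$ has gradient norm at most one, so $f$ is 1-smooth for small $c$. Its initial gap at the origin is zero. The gradient noise lies in the $z$ coordinate. It equals $\pm\sigma/\sqrt q$ with probability $q/2$ each, and is zero otherwise.

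Let $I_j$ be the increment of $z$ caused by the noise of upload $j$. These increments are independent and centered, with total variance at most $\eta^2\sigma^2RT=\rho^2/4$.

Let $j$ be the last upload of a buffer $t\in[t_1,T/2-1]$. Let $\mathcal B_j$ be the event that all of the following hold:

1. $|I_j|\ge4\rho$.
2. All partial sums of the other increments have absolute value at most $\rho$.
3. The delays of the buffers after $t$ lie in the good event of Lemma 4.

The first condition has probability at least $q\pi_*$ and is independent of the other two. The second has probability at least $3/4$, by Kolmogorov's inequality. The third has probability at least $1/2$. Hence $\Pr[\mathcal B_j]\ge q\pi_*/4$. The events $\mathcal B_j$ are disjoint, because the second condition forces every other increment to have size at most $2\rho$.

On $\mathcal B_j$, induction shows that $|z|\le\rho$ through version $t$, that $|z|\ge3\rho$ afterwards, and that $\partial f/\partial z=0$ at every iterate. Versions up to $t$ have zero gradient in $v$. From version $t+1$ on, $v/r$ is therefore exactly a noise-free run on $W$ started at zero.

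There are at least $T/4$ choices of $j$, so
$$T\mathcal E_T\ge c\,Tq\pi_*\rho^2S\ge c'\,T\,\pi_*a_*^2\,\eta\sigma^2\Lambda_\alpha .$$
Since $\eta=\lambda K/M$, this is the second term. Taking the worse of the two instances proves the theorem. ∎

### C.3 Proof of Corollary 3

Since $\epsilon\le cLF^*$, Theorem 2 forces $\lambda N\ge M$. It then gives
$$\Lambda_\alpha\lambda R_\alpha\le\frac{CM}{b},\qquad N\ge c\,\frac{LF^*}\epsilon\cdot\frac{M\Lambda_\alpha}\lambda .$$
For $\alpha>1/2$, the claim follows immediately.

For $\alpha\le1/2$, put $r=2(1-\alpha)/(3-\alpha)$. Because $b\ge C\log^5M$ with a sufficiently large constant, the first inequality gives $\Lambda_\alpha<M/(\lambda\log^5M)$. Hence $\Lambda_\alpha=\max\{1,\lambda^r\}$, and both $\lambda$ and $\lambda^{1+r}$ are at most $CM/b$. Therefore
$$\frac{M\Lambda_\alpha}{\lambda}\ge c\left(b+M(b/M)^{\frac{1-r}{1+r}}\right),\qquad\text{where}\quad\frac{1-r}{1+r}=\frac{1+\alpha}{5-3\alpha}.\qquad∎$$
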